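# The worst case of greedy event-sequence summarization

Claude

*Autonomous unpublished manuscript*

Kiernan and Terzi summarize an event sequence by cutting its timeline into segments and grouping the event types within each segment, so as to minimize the description length. Their optimal algorithm is quadratic in the number $n$ of timestamps. Their near-linear greedy algorithms almost match it in experiments, but have no approximation guarantee.

We determine the worst-case ratio of their bottom-up greedy algorithm for every fixed number $m\ge2$ of event types, when ties go to the leftmost boundary. It is $\Theta(\sqrt{n/\log n})$ for two types and $\Theta(n/\log^2 n)$ for three or more. For one type it is $O(\log n)$. With $\lceil\log n\rceil$ types and optimal local groupings, the ratio is $\Omega(n/(\log n\log\log n))$ under every tie-breaking rule. Finally, merging identical consecutive timestamps beforehand lowers the ratio to $\Theta(\log n/\log\log n)$, again for fixed $m\geq 2$ and leftmost ties.

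General Terms: Algorithms, Theory

Additional Key Words and Phrases: event sequences, minimum description length, lower bounds

## 1. INTRODUCTION

A *segmental grouping* [Kiernan and Terzi 2009] describes a log on two levels. The timeline is divided into segments, and in each segment the event types of similar frequency share one parameter. The Minimum Description Length (MDL) principle selects both the segments and the groups.

On one of the logs studied by Kiernan and Terzi, the optimal summary took almost ten hours to compute. Bottom-up greedy merging reached the same reported compression ratio in 24 seconds. In this paper, we ask what guarantee can be attached to the greedy method. The answer depends sharply on the number of event types, and the cause is the grouping itself.

**Example 1.** *Two servers work in alternating shifts, and the one on duty logs an event at every timestamp. A third event type stays silent. A very short segment cannot afford more than one group, so it spends $3H(1/3)\approx2.755$ bits per timestamp, where $H$ is the binary entropy. Merging two such segments saves only a segment header.*

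*A long prefix can afford more groups. If each server accounts for at least 40% of it, then it encodes one more timestamp with at most $2\log_2 2.5\approx2.644$ bits. Extending the prefix is then the most attractive merge, and the prefix swallows the log one timestamp at a time. The 40% condition lets the shifts grow geometrically. The greedy summary therefore has $\Omega(n)$ bits, while listing the shifts takes $O(\log^2n)$.*

### 1.1 Problem Statement and Approach

We study `Greedy-DP` and `Greedy-Greedy`, the two bottom-up algorithms of Kiernan and Terzi. The first groups event types optimally and the second greedily. We write `Greedy` for either one. The *worst-case ratio* is the largest quotient of the output's description length and the optimum, over sequences with $n$ timestamps and $m$ event types. The original description leaves ties open. Unless we say otherwise, the leftmost boundary wins.

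| Algorithm | Event types | Ties | Worst-case ratio |
|---|---|---|---|
| `Greedy` | $m=1$ | any rule | $O(\log n)$ |
| `Greedy` | $m=2$ | leftmost | $\Theta(\sqrt{n/\log n})$ |
| `Greedy` | fixed $m\ge3$ | leftmost | $\Theta(n/\log^2n)$ |
| `Greedy-DP` | $\log n\le m\le n^{1/25}$ | any rule | $\Omega(n/(m\log m))$ |
| `Greedy`, identical neighbors merged first | fixed $m\ge2$ | leftmost | $\Theta(\log n/\log\log n)$ |

The first row is an elementary baseline. The lower bounds develop Example 1. For the upper bounds in the second and third rows, we track how far the current segments are from being constant. Each long run of identical timestamps can raise the square root of this distance only additively when $m=2$. When $m\ge3$, it can also multiply it by a constant.

### 1.2 Roadmap

Section 2 discusses earlier work and Section 3 fixes the notation. Sections 4 and 5 prove the lower and upper bounds for fixed $m$. Section 6 treats arbitrary ties and the modified start, and Section 7 concludes.

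## 2. RELATED WORK

The model and the algorithms are due to [Kiernan and Terzi 2009], who evaluate the greedy methods experimentally. Later summaries use other model classes, such as hidden Markov models [Wang et al. 2010] and serial episodes [Tatti and Vreeken 2012]. We know of no published worst-case analysis of greedy segmental grouping.

Bottom-up merging is a standard heuristic for time series [Keogh et al. 2001]. Closest to our question is [Gordevičius et al. 2012], which gives an $O(\log n)$ bound on the error ratio of greedy merging in temporal aggregation. For Ward's clustering method, [Großwendt et al. 2019] prove a constant ratio on the line and an $\Omega((3/2)^d)$ lower bound in dimension $d$. They also use the device of charging every second adjacent pair to the optimum, as we do in Proposition 1. In both settings, a merge never reduces the error. In a segmental grouping it can, because a longer segment affords a finer model.

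Approximation guarantees for segmentation are available by other techniques [Terzi and Tsaparas 2006; Guha et al. 2006; Tatti 2019]. They do not apply to the greedy algorithm studied here.

## 3. PRELIMINARIES

An event sequence is an $m\times n$ binary array, with event types as rows and timestamps as columns. Logarithms are binary, and $\varphi(j,N)=NH(j/N)$. Except in Section 6.1, $m$ is fixed, $n$ is large, and hidden constants may depend on $m$. Observation 1 and Propositions 1 and 2 hold for all $m$ and all $n\ge2$.

For an interval $I$ and $\theta\in[0,1]^m$, let $\mathrm{LD}(I\mid\theta)$ be the negative log-probability of the data in $I$ when the entries of row $i$ are independent Bernoulli$(\theta_i)$. For a partition $P$ of the rows into groups, let $D_P(I)$ be its minimum over the $\theta$ that are constant on groups. A group with $j$ ones among $N$ entries contributes $\varphi(j,N)$.

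We write $D$ for the finest partition and $W$ for the one-group partition. Refining $P$ cannot increase $D_P$, so $D\le D_P\le W\le m|I|$. Each $D_P$ is superadditive over disjoint sets of columns.

Put
$$\alpha=\log(nm),\qquad \lambda=\log n+m\log m+\alpha .$$
By Equations (1)–(4) of [Kiernan and Terzi 2009], a segment $I$ with grouping $P$ costs $\lambda+D_P(I)+(|P|-1)\alpha$ bits. The least total cost of a summary is $\mathrm{OPT}$.

The algorithm `Local-DP` finds the cheapest $P$. The algorithm `LocalGreedy` starts from single rows and repeatedly performs the most profitable merge of two groups, until none is profitable. For the grouping $P$ returned by the local algorithm in use, the *excess* of $I$ is
$$x(I)=D_P(I)+(|P|-1)\alpha .$$
For $m\le2$, both local algorithms are optimal.

We call the current segments of `Greedy` *blocks*. Initially, every column is a block. Merging adjacent blocks $A$ and $B$, always written from left to right, changes the total cost by $\Delta(A,B)-\lambda$, where
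$$\Delta(A,B)=x(A\cup B)-x(A)-x(B).$$
`Greedy` performs a merge of least $\Delta$ as long as $\Delta<\lambda$. Its *first phase* ends the first time that no boundary has $\Delta\le0$.

A *run* is a maximal interval of identical columns, and $R$ is the number of runs. An interval is *pure* if it lies within one run, and *mixed* otherwise.

**Observation 1.** *For either local algorithm:*

*(a) $D(I)\le x(I)\le D(I)+(m-1)\alpha$.*

*(b) If $W(I)<\alpha$, then $x(I)=W(I)$. Hence $\Delta(A,B)\ge0$ whenever $W(A\cup B)<\alpha$.*

*(c) If $I$ is pure, then $x(I)=\min\{W(I),\alpha\}$. Hence $\Delta(A,B)\le0$ whenever $A\cup B$ is pure.*

**Proof.** Both algorithms do at least as well as the finest partition, which gives (a). In (b), every merge of groups saves $\alpha$ bits and loses fewer. In (c), the all-one rows merge at no loss, and so do the all-zero rows. Joining the two resulting groups loses $W(I)$, which is proportional to $|I|$ within a run. □

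**Proposition 1.** *Summing over all runs $\rho$, we have $\sum_\rho\log(1+|\rho|)\le2\,\mathrm{OPT}$. In particular, $R\le2\,\mathrm{OPT}$.*

**Proof.** An optimal summary with segments $I_1,\dots,I_k$ costs at least $k\lambda+\sum_j D(I_j)$. Extend each run $\rho$ but the last by the following column. The resulting window has $D\ge\varphi(1,|\rho|+1)\ge\log(1+|\rho|)$.

The windows of the odd-numbered runs are disjoint. Those inside a segment $I_j$ are paid for by $D(I_j)$. Each of the others straddles its own one of the $k-1$ boundaries, and is paid for by $\lambda\ge\log(n+1)$. The remaining $\lambda$ pays for the last run. The same argument applies to the even-numbered runs. □

**Proposition 2.** *Under any tie-breaking rule, the first phase ends with at most $2R$ blocks. Summing over these blocks $B$, the output costs at most*
$$2R\lambda+\sum_Bx(B)\;\le\;4\lambda\,\mathrm{OPT}+\sum_{t=1}^nx(\{t\}).$$

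**Proof.** At most $R-1$ blocks are mixed. The pure blocks within a run are consecutive, so by Observation 1(c) at most one of them remains. The first phase does not increase the total excess, and later merges reduce the total cost. □

We always have $x(\{t\})\le\min\{m,\alpha\}$. For $m=1$ we have $x(\{t\})=0$, which gives the first row of the table.

## 4. LOWER BOUNDS

Fix $m\ge2$, and let $a$ and $b$ be the first two unit vectors. We consider sequences whose first $n-1$ columns are $a$ or $b$. The last column is all ones, so that every event type occurs. Every timestamp carries an event, so restricting boundaries to such timestamps changes nothing.

Let $\delta_t$ be the number of $a$'s minus the number of $b$'s in $[1,t]$. We call the sequence *balanced* if $|\delta_t|\le\beta(t)$ for $10\le t<n$, where
$$\beta(t)=\sqrt{t\alpha/2}\ \ \text{ if } m=2,\qquad \beta(t)=t/5\ \ \text{ if } m\ge3 .$$
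A single column $a$ or $b$ has excess $h=mH(1/m)$.

**Proposition 3.** *In a balanced sequence, $x([1,t+1])\le x([1,t])+h$ for $1\le t\le n-2$, under either local algorithm. Moreover, $D([1,n-1])=\Omega(n)$.*

**Proof.** Let $q$ be the fraction of $a$'s in $[1,t]$. Then $W([1,t])=ht$ and $D([1,t])=2tH(q)$, which gives the second claim. For $t\le10$, Observation 1(b) gives $x([1,t])=ht$. Now let $10\le t<n$.

If $m=2$, the inequality $H(q)\ge4q(1-q)$ gives $W-D\le2\delta_t^2/t\le\alpha$. Thus $x([1,t])=ht$ throughout.

If $m\ge3$, then $q\in[0.4,0.6]$. Let $Z$ be the set of rows $3,\dots,m$. We claim that
$$x([1,t])=\min\{ht,\ 2t+\alpha,\ 2tH(q)+2\alpha\}.\tag{1}$$
The three terms correspond to one group, to the groups $\{1,2\},Z$, and to the groups $\{1\},\{2\},Z$.

Consider first `Local-DP`. A grouping that puts row 1 or 2 together with a row of $Z$ has data cost at least $t(H(0.4)+2H(0.2))>2t$. If it has two or more groups, the second term beats it. Among the remaining groupings, splitting $Z$ gains nothing. This proves (1).

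`LocalGreedy` first performs the merges that lose nothing, and these unite $Z$. Joining rows 1 and 2 loses $2t(1-H(q))<0.06t$ bits. Joining either one to $Z$ loses at least $t(2H(0.2)-1)>0.44t$. Joining $\{1,2\}$ to $Z$ loses $(h-2)t>0.75t$. The algorithm therefore moves along the three groupings in order of increasing loss, and stops at the cheapest. This proves (1) again.

From $t$ to $t+1$, the first two terms of (1) grow by $h$ and by 2. The third grows by at most the cost of the new column under the old frequencies. That cost is at most $2\log2.5<3H(1/3)\le h$. □

**Theorem 1.** *With leftmost ties, the worst-case ratio of `Greedy` is $\Omega(\sqrt{n/\log n})$ for $m=2$, and $\Omega(n/\log^2n)$ for each fixed $m\ge3$.*

**Proof.** Take a balanced sequence, and suppose that the blocks are $[1,t]$ followed by single columns, with $t\le n-2$. The first boundary has $\Delta\le0$ by Proposition 3. All others have $\Delta\ge0$ by Observation 1(b), so the first boundary is removed. By induction, $[1,n-1]$ becomes a block, and the output costs at least $D([1,n-1])=\Omega(n)$.

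We now build a balanced sequence $\mathbf S_0$ with few runs. Start with $(ab)^5$. For $10\le t\le n-2$, let column $t+1$ repeat column $t$, unless this would make $|\delta_{t+1}|>\beta(t+1)/2$. In that case, use the other vector. Since $\beta/2$ is increasing and at least 1, a change occurs only when $\delta_t\ne0$, and it decreases $|\delta|$. Hence $|\delta_t|\le\beta(t)/2$ for $10\le t<n$.

A run that starts with such a change at time $s$ lasts at least until $\delta$ reaches zero. Unless the end of the sequence cuts it short, its length is at least $\max\{1,\beta(s)/2-1\}\ge\beta(s)/4$.

For $m\ge3$, successive starting times thus grow by a factor of at least $1.05$, so $R=O(\log n)$. For $m=2$, their square roots grow by $\Omega(\sqrt\alpha)$ once $s\ge\alpha$, so $R=O(\alpha+\sqrt{n/\alpha})$. Using one segment per run gives $\mathrm{OPT}\le R(\lambda+\alpha)$. This is $O(\log^2n)$ and $O(\sqrt{n\log n})$, respectively. □

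## 5. MATCHING UPPER BOUNDS

Call a run *long* if it has more than $n^{1/4}$ columns. Let $K$ be the number of long runs, and $T$ the total length of the others. Proposition 1 gives
$$R\le2\,\mathrm{OPT},\qquad T\le2n^{1/4}\,\mathrm{OPT},\qquad K\le8\,\mathrm{OPT}/\log n.\tag{2}$$
By Proposition 2, it suffices to bound the total excess at the end of the first phase. All merges in this section belong to that phase.

### 5.1 The Order of the Merges

Call a merge *backward* if its right block is mixed. The next proposition is the only step that uses the tie-breaking rule.

**Proposition 4.** *With leftmost ties, for any set $\mathcal R$ of runs, there are at most $3|\mathcal R|$ backward merges in which both blocks meet runs of $\mathcal R$.*

**Proof.** Call the rightmost block with two or more columns the *top*. We claim that every boundary strictly to the left of the top's left boundary has $\Delta>0$.

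If the claim holds, or if there is no top yet, the next merge either involves the top or joins two single columns into a new top. The first kind of merge preserves the claim. The second kind has $\Delta=0$ by Observation 1(b). It is chosen only if all boundaries to its left have $\Delta>0$, so the claim holds afterwards too.

In a backward merge of $A$ and $B$, the block $B$ is therefore the top. Suppose that $A$ is pure and lies in $\rho\in\mathcal R$. By the claim and Observation 1(c), no pure block of $\rho$ precedes $A$. So $A$ is the last remaining pure block of $\rho$, and this case occurs at most $|\mathcal R|$ times.

If $A$ is mixed, each of the two blocks contains the first or last column of a run in $\mathcal R$. There are at most $2|\mathcal R|$ such columns, and hence at most $2|\mathcal R|$ such merges. □

### 5.2 Distance to a Constant Sequence

For a block $X$ and a column $u\in\{0,1\}^m$, let $d(X,u)$ be the total Hamming distance from the columns of $X$ to $u$. We choose weights $w_u$ and a constant $\Gamma$ as follows.

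— For $m=2$, let $w_{10}=w_{01}=1$, $w_{00}=w_{11}=4$ and $\Gamma=1$.

— For $m\ge3$, let all weights be 1 and $\Gamma=m2^{m+1}$.

**Proposition 5.** *If $\mathrm{LD}(X\mid\theta)\le D(X)+s$ and $w_v\|\theta-v\|_1\le\Gamma w_u\|\theta-u\|_1$, then*
$$\sqrt{w_v\,d(X,v)}\le\sqrt\Gamma\left(\sqrt{w_u\,d(X,u)}+4\sqrt s\right).$$

**Proof.** Let $p$ be the vector of row frequencies in $X$. The first hypothesis says that $|X|\sum_i\mathrm{KL}(p_i\|\theta_i)\le s$. We use the standard Hellinger bound
$$\mathrm{KL}(p_i\|\theta_i)\ge(\sqrt{p_i}-\sqrt{\theta_i})^2+(\sqrt{1-p_i}-\sqrt{1-\theta_i})^2 .$$
For any column $z$ we have $d(X,z)=|X|\,\|p-z\|_1$. The Euclidean triangle inequality for the vectors $(\sqrt{|p_i-z_i|})_i$ and $(\sqrt{|\theta_i-z_i|})_i$ yields
$$\left|\sqrt{d(X,z)}-\sqrt{|X|\,\|\theta-z\|_1}\right|\le\sqrt s .$$
Apply this with $z=v$, then the second hypothesis, and then this with $z=u$. The claim follows because the weights are at most 4 and $\Gamma\ge1$. □

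We next show that a block can absorb many copies of a column only if it already predicts that column reasonably well.

**Proposition 6.** *Let $\rho$ be a run with column $c$. Suppose that a block $A\not\subseteq\rho$ merges successively with blocks $B_1,B_2,\ldots\subseteq\rho$ on its right, of total length at least $m\alpha$, and takes part in no other merge in between. Then some $\theta$ satisfies*
$$\mathrm{LD}(A\mid\theta)\le D(A)+(m^2+m)\alpha\quad\text{and}\quad w_c\|\theta-c\|_1\le\Gamma w_u\|\theta-u\|_1\ \text{ for all } u .$$

**Proof.** Let $m=2$, and let $\theta$ be the probabilities of an optimal local model of $A\cup B_1$. Since $\Delta(A,B_1)\le0$,
$$\mathrm{LD}(A\mid\theta)\le x(A\cup B_1)\le x(A)+x(B_1)\le D(A)+2\alpha .$$
The same model is available for $A$ alone, so $x(A\cup B_1)\ge x(A)+\mathrm{LD}(B_1\mid\theta)$. Hence $\mathrm{LD}(B_1\mid\theta)\le x(B_1)\le W(B_1)$.

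If $c$ is $00$ or $11$, then $W(B_1)=0$, which forces $\theta=c$. This is impossible, because $A$ contains a different column. By symmetry, let $c=10$. Then $W(B_1)=2|B_1|$, so $\theta_1(1-\theta_2)\ge1/4$. Both factors are at least $1/4$, and their sum is at least 1. It follows that $\|\theta-c\|_1\le1$, while $w_u\|\theta-u\|_1\ge1$ for the other three columns $u$.

Now let $m\ge3$. Let $C=B_1\cup\dots\cup B_j$ for the least $j$ with $|C|\ge m\alpha$, and let $\theta$ be the row frequencies of $A\cup C$. By Observation 1(c), $\sum_{i\le j}x(B_i)\le\min\{m|C|,(m^2+1)\alpha\}$. Adding the inequalities $\Delta\le0$ for the $j$ merges and using Observation 1(a), we get
$$\mathrm{LD}(A\mid\theta)+\mathrm{LD}(C\mid\theta)=D(A\cup C)\le D(A)+(m-1)\alpha+\min\{m|C|,(m^2+1)\alpha\}.$$
This gives the first claim. Since $\mathrm{LD}(A\mid\theta)\ge D(A)$, it also gives $\mathrm{LD}(C\mid\theta)\le(m+1)|C|$. Thus $\theta$ assigns probability at least $2^{-m-1}$ to each entry of $c$. So $\|\theta-u\|_1\ge2^{-m-1}$ for $u\ne c$, whereas $\|\theta-c\|_1\le m$. □

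### 5.3 Putting the Bounds Together

**Theorem 2.** *With leftmost ties, the worst-case ratio of `Greedy` is $O(\sqrt{n/\log n})$ for $m=2$, and $O(n/\log^2n)$ for each fixed $m\ge3$.*

**Proof.** Call a block *heavy* if it meets a long run, and *light* otherwise. A light block $X$ has *charge* $4m|X|$. A heavy block $X$ carries a *reference* column $u$ and has charge $w_ud(X,u)$. A pure heavy block has its own column as reference, so the initial total charge is $4mT$. A merge of $A$ and $B$ is of one of four types.

*Type 1: some block is light.* If the other is heavy, the union inherits its reference. The total charge does not increase.

*Type 2: both are heavy and $A\cup B$ is pure.* All three charges are zero.

*Type 3: both are heavy and $B$ is mixed.* By Proposition 4, there are at most $3K$ such merges. Let $\theta$ be the row frequencies of $A\cup B$. Since $\Delta\le0$, Observation 1(a) gives $D(A\cup B)\le D(A)+D(B)+2m\alpha$. Hence $\mathrm{LD}(X\mid\theta)\le D(X)+2m\alpha$ for both $X=A$ and $X=B$. We *reset* both references to a column $v$ minimizing $w_v\|\theta-v\|_1$, and the union inherits $v$. Proposition 5 applies to both blocks.

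*Type 4: both are heavy, $B$ lies in a long run $\rho$ with column $c$, and $A\not\subseteq\rho$.* Here $A$ is the block containing the column just before $\rho$. Between two consecutive type-4 merges for $\rho$, this block is mixed and ends inside $\rho$. Any merge that it takes part in meanwhile is therefore backward.

Cut the list of type-4 merges for $\rho$ at these backward merges, and call the pieces *stretches*. A backward merge cuts at most one list, namely that of the run where its union ends. By Proposition 4 applied to all runs, there are at most $K+3R$ stretches in total.

In a stretch that absorbs fewer than $m\alpha$ columns, the block keeps its reference, and its charge rises by at most $4m^2\alpha$. Before any other stretch, we *reset* the reference to $c$ unless it is $c$ already. Propositions 5 and 6 apply to this reset, and the stretch itself then adds no charge. Two such resets for the same run are separated by a type-3 merge whose union ends in that run. So there are at most $K+3K$ of them.

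Set aside a reserve of $4m^2\alpha$ per stretch, and pay the increases during stretches from it. Let $\Phi$ be the total charge plus the unspent reserve. Initially $\Phi=O(T+R\alpha)$, and $\Phi$ increases only at the resets of types 3 and 4, of which there are at most $7K$. By Proposition 5 and the Euclidean triangle inequality, a reset replaces $\sqrt\Phi$ by at most $\sqrt\Gamma\,(\sqrt\Phi+O(\sqrt\alpha))$. At the end of the phase, therefore,
$$\Phi=O\!\left(\Gamma^{7K}(T+R\alpha+K^2\alpha)\right).\tag{3}$$

Give the remaining light blocks arbitrary references. Let $s_i\le\Phi$ count the entries of row $i$ that differ from the reference of their block. Symmetry and concavity of $H$ give $\sum_BD(B)\le\sum_i\varphi(s_i,n)$. By Proposition 2 and Observation 1(a), the output costs at most
$$O(R\alpha)+\sum_{i=1}^m\varphi(s_i,n).\tag{4}$$
The function $\varphi(s,n)$ is subadditive in $s$. For integer $s$, it is at most $\min\{s\log(en),2\sqrt{sn}\}$.

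For $m=2$ we have $\Gamma=1$. By (3), each $s_i$ is a sum of two integers of orders $T+R\alpha$ and $K^2\alpha$. Hence (4) is
$$O\big((T+R\alpha)\log n+K\sqrt{n\alpha}\big),$$
which is $O(\sqrt{n/\log n})\cdot\mathrm{OPT}$ by (2).

For $m\ge3$, suppose first that $\Gamma^{7K}\le\sqrt n$. Then $K=O(\log n)$, and (2)–(4) bound the ratio by $O(n^{3/4}\log n)$. Otherwise $K=\Omega(\log n)$, so $\mathrm{OPT}=\Omega(\log^2n)$ by (2). Proposition 2 then bounds the ratio by $4\lambda+mn/\mathrm{OPT}=O(n/\log^2n)$. □

Theorem 2 needs an assumption on ties. For $m=2$ and the sequence $a^{n/2}b^{n/2}$, one may merge the two middle columns and then extend the block alternately to the left and right. All values of $\Delta$ stay zero, and the resulting ratio is $\Theta(n/\log n)$.

## 6. EXTENSIONS TO OTHER TIE-BREAKING RULES AND STARTING SUMMARIES

We now examine two natural remedies: breaking ties differently, and starting from the runs.

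### 6.1 An Instance Without Ties

**Theorem 3.** *Let $n$ be sufficiently large and $\log n\le m\le n^{1/25}$. There is a sequence with a six-segment summary of $O(m\log m)$ bits on which `Greedy-DP` outputs $\Omega(n)$ bits, under every tie-breaking rule. The hidden constants are absolute.*

**Proof.** Let $h_j=mH(j/m)$. This increases for $j\le m/2$, in steps of at most $h_1\le\log(em)$, and $h_{\lfloor m/2\rfloor}\ge m-1>\alpha/2$. Choose $r<\lfloor m/2\rfloor$ with $h_r\le\alpha/2<h_{r+1}$. Then $r\ge2$, $h_{r+1}<\alpha$, and
$$h_{r-1}\ge\tfrac12\log n-\tfrac32\log m-O(1).\tag{5}$$

The last column is all ones. The first $n-1$ columns are as follows.

— Row 1 is one exactly on $[1,2]$, $(n^{1/3},n^{2/3}]$ and $(n/2,n-1]$.

— Row 2 is one exactly on $[1,2]$.

— A set $F$ of $r-1$ further rows is all ones, and the set $Z$ of the remaining rows is all zeros.

There are six runs, so $\mathrm{OPT}\le6(\lambda+\alpha)=O(m\log m)$.

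Adjacent single columns with excesses $y$ and $y'$ have $\Delta\ge\min\{0,\alpha-y-y'\}$. So all pairs from column 3 onward have $\Delta\ge0$. Columns 1 and 2 have $\Delta=\alpha-2h_{r+1}<0$, and columns 2 and 3 have a strictly larger value. Hence the first merge creates $[1,2]$, and $x([1,2])<W([1,2])$.

Suppose that $2\le t\le n-2$ and $x([1,t])<W([1,t])$. We show that
$$x([1,t+1])-x([1,t])<h_{r-1}.\tag{6}$$
Since $x(\{t+1\})=W(\{t+1\})\ge h_{r-1}$, this makes extending the prefix the only merge with negative $\Delta$. It also carries the hypothesis over to $t+1$.

An optimal grouping of $[1,t]$ has at least two groups. Their probabilities are distinct, since otherwise a merge saves $\alpha$ bits. Every row of $F$ is in the group of highest probability, because moving it there would otherwise shorten the code. Likewise, $Z$ is in the group of lowest probability.

Keep this grouping, and add the entries of column $t+1$ one at a time, with rows 1 and 2 last. Suppose that an entry joins a group with $N$ entries, $j$ of which equal it. The data cost rises by at most $\log(N/j)$, as we may keep the old probability. The exact rise is
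$$\log\frac{N+1}{j+1}+N\log\Big(1+\frac1N\Big)-j\log\Big(1+\frac1j\Big)\le\log\frac{e(N+1)}{j+1},$$
where the term $j\log(1+1/j)$ is zero for $j=0$.

By the first bound, the entries of $F$ together add at most $|F|\log(1+2/|F|)\le2\log e$. The same holds for $Z$. For rows 1 and 2 we use the second bound. Here $N+1\le m(t+1)$, and $j$ is at least the number $j'$ of earlier equal entries in the same row.

In row 2, $(t+1)/(j'+1)\le3$. In row 1, this quotient is largest where the row changes value, and at each change it is $O(n^{1/3})$. The total rise is thus at most $\frac13\log n+2\log m+O(1)$. Together with (5) and $m\le n^{1/25}$, this proves (6).

So $[1,n-1]$ becomes a block, and row 1 alone costs $(1-o(1))n$ bits in it. □

In this range of $m$, Proposition 2 bounds the ratio by $4\lambda+n\alpha/\lambda$. The ratio in Theorem 3 is therefore within a factor $O(\log n)$ of the worst case.

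### 6.2 Starting from the Runs

Let `Run-Greedy` be `Greedy` started with one block per run. Finding the runs takes one pass over the data.

**Theorem 4.** *For each fixed $m\ge2$, with either local algorithm and leftmost ties, the worst-case ratio of `Run-Greedy` is $\Theta(\log n/\log\log n)$. The upper bound holds under every tie-breaking rule.*

**Proof.** Let $\tau=\alpha/\log\alpha$. A run $\rho$ has excess at most $\min\{m|\rho|,\alpha\}=O(\tau\log(1+|\rho|))$. By Proposition 1, the initial total excess is $O(\tau\,\mathrm{OPT})$.

Consider the first moment at which no boundary has $\Delta\le\tau$. The algorithm reaches it because $\tau<\lambda$. Fewer than $R$ merges have taken place, so the total excess is still $O(\tau\,\mathrm{OPT})$. Any two adjacent blocks now satisfy $x(A\cup B)>\tau$, and so $|A\cup B|>\tau/m$ by Observation 1(b). Their runs contribute at least $\log(1+\tau/m)$ to the sum in Proposition 1.

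If there are $k$ blocks, then $\lfloor k/2\rfloor\log(1+\tau/m)\le2\,\mathrm{OPT}$. As $\lambda\le\mathrm{OPT}$, this gives $k\lambda=O(\tau\,\mathrm{OPT})$. Later merges only reduce the cost, which proves the upper bound.

For the lower bound, take the first $n-1$ columns of $\mathbf S_0$ from Theorem 1. Insert the pair $ab$ after every $L=\lfloor\alpha/(3m)\rfloor$ columns, truncate to length $n-1$, and append the all-one column. The first $L$ columns are unchanged, and afterwards $|\delta_t|\le\beta(t)/2+1\le\beta(t)$. So the sequence is balanced.

Its runs have length at most $L+2$. By Observation 1(b), adjacent runs have $\Delta\ge0$, and each run $\rho$ of $a$'s or $b$'s has excess $h|\rho|$. By Proposition 3, merging a prefix with the next such run has $\Delta\le0$. Thus $[1,n-1]$ again becomes a block, and the output costs $\Omega(n)$.

Now cut the sequence only at the $O(\sqrt n)$ run boundaries inherited from $\mathbf S_0$ and before the last column. In each of rows 1 and 2, at most $n/L$ entries differ from the original column of their segment. This summary costs at most
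$$O(\sqrt n\,\alpha)+2\varphi(n/L,n)=O(n\log\log n/\log n).\qquad\square$$

## 7. CONCLUSIONS

We determined the order of the worst-case ratio of greedy segmental grouping for every fixed number $m\ge2$ of event types, under leftmost ties. Two types make it polynomial, and three make it nearly linear. With logarithmically many types, the ratio of `Greedy-DP` is nearly linear under every tie-breaking rule.

The instances are constructed and the bounds are asymptotic, so they do not contradict the experiments of Kiernan and Terzi. They do support starting from the runs. For fixed $m$, this brings the ratio down to $O(\log n/\log\log n)$ at the cost of one extra pass.
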